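\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\kl}{D_{\mathrm{KL}}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\Wb}{\bar W}

\title{Optimal Anderson Acceleration for Soft Bellman Equations:\\ An Entropy Budget Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soft QMDP approximates a partially observable Markov decision process by an entropy-regularized Bellman equation on its state space. Park, Shin, and Yang observed that the regularization makes Anderson acceleration (AA) much faster, but proved no rate. We determine how large the speed-up can be. Let $H=1/(1-\gamma)$ be the horizon, $\tau$ the temperature, and let rewards lie in $[0,1]$. Let $\sigma_{\max}\in[0,2]$ measure the irreversibility of the uniformly random policy; it vanishes for a random walk on an undirected map. We prove that, up to logarithmic factors,
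\[
\min\big\{H,\ \sqrt H+H\sqrt{\sigma_{\max}}+H/\sqrt\tau\big\}
\]
Bellman backups suffice, and that every method propagating values along transitions needs this many in the worst case. The upper bound is global, non-asymptotic, and in the maximum norm. It is attained by AA with an anchor whose strength at each state is the deviation of the current policy from the uniform one. Without the anchor, AA can lose almost all of the speed-up even on the linearized problem. The same idea accelerates unregularized problems: in every MDP, $\widetilde{\mathcal O}(\sqrt{HK})$ sweeps match all policies whose total divergence from a given reversible chain is at most $K$. This is also optimal.
\end{abstract}

\section{Introduction}

Partially observable Markov decision processes (POMDPs) describe sequential decisions made from incomplete measurements~\cite{Astrom}. Exact solutions are rarely within reach, so a common substitute is QMDP~\cite{Littman}, which keeps one $\alpha$-vector per action and computes these vectors from a Bellman equation on the state space. Each iteration is cheap, but the number of iterations grows linearly with the horizon $H=1/(1-\gamma)$.

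Park, Shin, and Yang~\cite{PSY} addressed this by combining Anderson acceleration (AA)~\cite{Anderson} with an entropy-regularized operator, soft QMDP. On robot navigation benchmarks, with temperatures between $10$ and $10^5$, they reported savings of up to $93\%$ of the iterations. Their theorem gives convergence without a rate, and their explanation of the savings is an informal quasi-Newton argument. This leaves open when entropy regularization really permits acceleration, and by how much.

Existing theory does not answer the question. The standard nonlinear analyses of AA give the rate of plain iteration, or a gain that is known only after the run~\cite{TothKelley,Evans,Sun}. Goyal and Grand-Cl\'ement~\cite{GGC} showed that methods staying in the span of past backups need $\Omega(H)$ steps in general. They also showed that momentum achieves a $\sqrt H$ dependence for evaluating one reversible policy. Akian et al.~\cite{Akian} extended this to affine problems whose spectrum lies in a prescribed region. For control, that condition must hold for each policy encountered. Anchored value iteration~\cite{LeeRyu} improves the residual but not the distance to the solution. Other approaches exploit an accurate surrogate model~\cite{OSVI,MoCo} or build quasi-Newton approximations~\cite{QPI,LSQN}. Interior-point methods~\cite{Brand} and directed Laplacian solvers~\cite{Cohen} depend only logarithmically on $H$, but they manipulate the transition matrix globally and are not extrapolation schemes.

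In this paper, we show that the governing quantity is an \emph{entropy budget} $K$: the divergence from a reversible chain that the optimal policy accumulates over the horizon. The cost of planning is then $\sqrt{HK}$ backups, up to logarithms. Temperature helps because it caps the budget. To our knowledge, this is the first global accelerated rate for extrapolation on general Bellman optimality equations that places no condition on the policies visited along the way. Our results are the following.
\begin{enumerate}
\item An anchored AA algorithm solves soft QMDP from a cold start with $\widetilde{\mathcal O}(\sqrt H+H\sqrt{\sigma_{\max}}+H/\sqrt\tau)$ backups (Section~\ref{sec:aa}).
\item At any temperature, including zero, $\widetilde{\mathcal O}(\sqrt{HK})$ sweeps suffice to compete with every policy of budget $K$ (Section~\ref{sec:hard}).
\item Both bounds are optimal up to logarithms among local methods. Moreover, there are models on which our algorithm needs $\widetilde{\mathcal O}(\sqrt H)$ backups, while unanchored AA on the linearized equation needs $\widetilde\Omega(H)$ (Section~\ref{sec:lower}).
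\end{enumerate}

Several ingredients are borrowed. Anchoring at the previous iterate is the idea of $\lambda$-policy iteration~\cite{BI} and its nonlinear variants~\cite{Efroni}; see also~\cite{IEVI}. Truncated policy ratios appear in Retrace~\cite{Retrace}, and Krylov methods have been used inside policy iteration~\cite{Gargiani}. Preconditioning by a symmetric part goes back to~\cite{CG}. The new elements are the choice of the anchor as a local divergence, and the proof that only the divergence of the \emph{target} policy has to be paid for.

\section{Background}

We first fix notation and recall the polynomial description of AA. All algorithms are analyzed in exact arithmetic.

\subsection{Soft QMDP}

QMDP uses only the components $(S,A,T,R,\gamma)$ of a POMDP, where $S$ and $A$ are finite and $\gamma\in(0,1)$. We allow $\sum_{s'\in S}T(s,a,s')<1$. The missing mass goes to a terminal state $\partial$, at which every vector is taken to be zero. Let $S_\partial:=S\cup\{\partial\}$, let $\mathcal P(A)$ be the set of distributions on $A$, and let $u$ be the uniform one. Products, quotients, and inequalities between vectors are entrywise.

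A \emph{backup} of $V\in\R^S$ is the computation of
\[
\alpha_V(s,a):=R(s,a)+\gamma\sum_{s'}T(s,a,s')V(s').
\]
For a temperature $\tau\ge0$, define
\[
(FV)(s):=\max_{\phi\in\mathcal P(A)}\Big[\sum_a\phi(a)\alpha_V(s,a)-\tau\kl(\phi\|u)\Big].
\]
The operator $F$ is monotone and is a $\gamma$-contraction in $\|\cdot\|_\infty$. Let $V^\star$ be its fixed point. For $\tau=0$, $\alpha_{V^\star}$ is the QMDP solution. For $\tau>0$, it is the soft QMDP solution of~\cite{PSY} up to an additive constant, and one backup costs one evaluation of their operator.

A policy is a map $\pi:S\to\mathcal P(A)$. We write
\[
P_\pi(s,s'):=\sum_a\pi(a|s)T(s,a,s'),\qquad
r_\pi(s):=\sum_a\pi(a|s)R(s,a)-\tau\kl(\pi(\cdot|s)\|u),
\]
and $V^\pi:=(I-\gamma P_\pi)^{-1}r_\pi$. The notation $P_\pi$ is also used for nonnegative weights that sum to less than one. We denote an optimal policy by $\pi^\star$ and the chain of the uniform policy by $P:=P_u$.

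For $\tau>0$, the maximizer in $FV$ is the softmax policy $\pi(a|s)\propto\exp(\alpha_V(s,a)/\tau)$, and any other $\phi$ falls short of the maximum by exactly $\tau\kl(\phi\|\pi(\cdot|s))$. Taking $\phi=\pi^\star(\cdot|s)$ gives, state by state,
\begin{equation}\label{eq:identity}
(I-\gamma P_{\pi^\star})(V^\star-V)=(FV-V)-\tau\kl(\pi^\star\|\pi).
\end{equation}

We call $V$ a \emph{subsolution} if $FV\ge V$. By monotonicity, a subsolution satisfies $V\le FV\le V^\star$, its greedy policy has value at least $V$, and the maximum of two subsolutions is a subsolution. If $\sum_aR(s,a)\ge0$ for all $s$, then $0$ is a subsolution.

\subsection{Anderson Acceleration}

Given a map $G$ and points $x^0,\dots,x^m$ with residuals $g^i:=x^i-G(x^i)$, an AA step returns
\begin{equation}\label{eq:aa}
\sum_{i=0}^m w_iG(x^i),\qquad\text{where } w \text{ minimizes }\Big\|\sum_{i=0}^m w_ig^i\Big\|_2\text{ subject to }\sum_{i=0}^m w_i=1.
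\end{equation}
Let $\Pi_m$ be the set of real polynomials of degree at most $m$ with $p(0)=1$. Suppose that $G(x)=c+(I-\cL)x$ is affine and $x^{i+1}=G(x^i)$. Then $g^i=(I-\cL)^ig^0$, so the minimum in~\eqref{eq:aa} equals $\min_{p\in\Pi_m}\|p(\cL)g^0\|_2$. This is the well-known link with GMRES~\cite{WalkerNi}.

To estimate this minimum, take $0<x_0<x_1$ and $0<\vartheta\le\pi/2$, and consider the closed convex lens
\[
\Omega:=\Big\{z\in\mathbb C:\Big|\arg\frac{z-x_0}{x_1-z}\Big|\le\vartheta\Big\}\cup\{x_0,x_1\},
\qquad \omega:=(x_0/x_1)^{\pi/(2\pi-2\vartheta)}.
\]

\begin{lemma}\label{lem:lens}
(a) Let $\cL$ be a real matrix whose numerical range, in an inner product with positive diagonal weights, lies in $\Omega$. Then some $p\in\Pi_m$ satisfies $\|p(\cL)\|\le3e^{-2\omega m}$ in the associated norm.

(b) If $\omega\le1/2$, then every $p\in\Pi_m$ satisfies $\max_\Omega|p|\ge e^{-3\omega m}$.
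\end{lemma}
Appendix~\ref{app:lens} derives this from known bounds on Faber polynomials.

\section{Entropy Regularization and Irreversibility}\label{sec:budget}

\subsection{The Entropy Budget}

Fix a positive probability vector $\mu$ on $S$ with $\gamma\mu P\le\mu$, and let $\mu_{\min}$ be its least entry. Any positive stationary distribution qualifies. In every model one may also take $\mu\propto\mathbf 1^\top(I-\gamma P)^{-1}$, for which $\mu_{\min}\ge1/(|S|H)$. With $c(s,s'):=\gamma\mu(s)P(s,s')$ and $0/0:=0$, the \emph{irreversibility} of the uniform policy at $s$ is
\[
\sigma(s):=\frac1{\mu(s)}\sum_{s'\in S}\frac{(c(s,s')-c(s',s))^2}{c(s,s')+c(s',s)}\in[0,2],
\qquad \sigma_{\max}:=\max_s\sigma(s).
\]
It vanishes identically exactly when $P$ is reversible with respect to $\mu$. An example is a robot that moves between adjacent cells of a maze and stays in place when it hits a wall. There $P$ is symmetric, also if some cells are terminal.

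Deviations from the uniform policy are measured by the squared Hellinger distance
\[
h(p,q):=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2\le\min\{2,\kl(p\|q)\},\qquad h_\pi(s):=h(\pi(\cdot|s),u).
\]
For a nonnegative vector $d$, its \emph{total} under $\pi$ is
\[
D_\pi(d):=\|(I-\gamma P_\pi)^{-1}d\|_\infty=\max_s\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^td(s_t)\,\Big|\,s_0=s\Big].
\]
The entropy budget of the problem is $D_{\pi^\star}(\sigma+h_{\pi^\star})$.

Two elementary estimates connect these quantities to linear algebra. For complex vectors, let $\langle f,g\rangle:=\sum_s\mu(s)\overline{f(s)}g(s)$, and put
\[
\cE(f):=\operatorname{Re}\langle f,(I-\gamma P)f\rangle,\qquad
\Gamma f(s):=\gamma\sum_{s'\in S_\partial}P(s,s')|f(s')-f(s)|^2 .
\]

\begin{lemma}\label{lem:energy}
For any substochastic $P$ with $\gamma\mu P\le\mu$ and any $f\in\mathbb C^S$,
\[
\sum_s\mu(s)\Gamma f(s)\le2\cE(f)\le4\langle f,f\rangle,\qquad
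|\operatorname{Im}\langle f,\gamma Pf\rangle|^2\le\langle f,\sigma f\rangle\,\cE(f).
\]
\end{lemma}

\begin{lemma}\label{lem:trunc}
Let $p,q$ be probability vectors and $\bar p:=\min\{p,2q\}$. Then
\[
\sum_i(p_i-\bar p_i)\le2h(p,q),\qquad \sum_{i:q_i>0}\frac{(\bar p_i-q_i)^2}{q_i}\le6h(p,q).
\]
\end{lemma}
Both lemmas are proved in Appendix~\ref{app:elem}.

\subsection{How Much Can Entropy Regularization Help?}

The following informal picture is not used in the proofs. As $\tau\to\infty$, $F$ tends to the affine operator that evaluates the uniform policy. This alone gives no speed-up, since evaluating a directed cycle takes $\Omega(H)$ backups. A reversible chain, however, travels only about $\sqrt H$ edges in $H$ steps, by the Carne--Varopoulos bound~\cite{Carne}. A policy can add a drift of speed $v$, but it pays about $\tau v^2$ per step to do so. Rewards of size one therefore justify only $v\lesssim1/\sqrt\tau$. This suggests that values depend on a neighborhood of radius $\sqrt H+H/\sqrt\tau$.

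Two obstacles separate this picture from an algorithm. First, only the total spending of $\pi^\star$ is limited. It may be nearly deterministic at some states, so $P_{\pi^\star}$ need not be close to a self-adjoint operator. Second, the picture says nothing about the policies met before convergence. The next section deals with both.

\section{Anchored Anderson Acceleration for Soft QMDP}\label{sec:aa}

From now on, $V^0$ is a subsolution with $\|V^\star-V^0\|_\infty\le E$, and $\varepsilon\in(0,E]$ is the target accuracy. We set
\[
\Lambda:=\ln(64H)>4,\qquad L:=\ln\frac{64HE}{\varepsilon\mu_{\min}},\qquad \xi:=\frac{\varepsilon}{900H^2}.
\]
Constants in $\mathcal O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise, and a tilde hides powers of $L$.

\subsection{The Entropy Anchor}

Let $\tau>0$, and let $K\ge1$ be a parameter such that $\kappa_0:=\Lambda^2K/H\le1$. Given a subsolution $V\ge V^0$ with softmax policy $\pi$, define
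\begin{equation}\label{eq:anchor}
\begin{gathered}
\rho:=FV-V,\qquad \bar\pi:=\min\{\pi,2u\},\qquad \kappa:=\kappa_0+4\Lambda^2(\sigma+h_\pi),\\
G(\Delta):=\frac{\rho+\gamma P_{\bar\pi}\Delta}{1+\kappa}.
\end{gathered}
\end{equation}
Note that $0\le\rho\le E$. The map $G$ is a monotone $\gamma$-contraction, so its fixed point $\Delta^\circ$ is nonnegative. It solves
\[
\cL\Delta^\circ=\rho,\qquad \cL:=I+\operatorname{diag}(\kappa)-\gamma P_{\bar\pi}.
\]
With $\kappa=0$ and $\bar\pi=\pi$, the update $V+\Delta^\circ$ would be a step of soft policy iteration. The anchor $\kappa$ holds the update back at states that generate irreversibility. We write $x(s):=\sum_a(\pi-\bar\pi)(a|s)$ for the truncated mass, so $x\le\min\{1,2h_\pi\}$ by Lemma~\ref{lem:trunc}.

Our first proposition shows that AA is fast on $G$, whatever the current policy is.

\begin{proposition}\label{pro:inner}
Let $m:=\lceil11\kappa_0^{-1/2}\ln(3HE/(\xi\sqrt{\mu_{\min}}))\rceil$, $\Delta^0:=0$, and $\Delta^{i+1}:=G(\Delta^i)$. The output $\hat\Delta$ of~\eqref{eq:aa} on $\Delta^0,\dots,\Delta^m$ satisfies $\|\hat\Delta-\Delta^\circ\|_\infty\le\xi$.
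\end{proposition}

\begin{proof}
We have $\gamma(P_{\bar\pi}-P)f=Nf-\gamma xf$, where
\[
Nf(s):=\gamma\sum_a(\bar\pi(a|s)-u(a))\sum_{s'\in S_\partial}T(s,a,s')(f(s')-f(s)).
\]
The Cauchy--Schwarz inequality and Lemma~\ref{lem:trunc} give $|Nf|^2\le6h_\pi\Gamma f$. Hence $|\langle f,Nf\rangle|^2\le12\langle f,h_\pi f\rangle\cE(f)$ by Lemma~\ref{lem:energy}. Put $Y:=\cE(f)+\langle f,(\kappa+\gamma x)f\rangle$. Using Lemma~\ref{lem:energy} again,
\[
|\langle f,\cL f\rangle-Y|\le|\operatorname{Im}\langle f,\gamma Pf\rangle|+|\langle f,Nf\rangle|
\le\sqrt{13\,\langle f,(\sigma+h_\pi)f\rangle\,\cE(f)}\le\frac Y\Lambda .
\]
The last step holds because $Y\ge\cE(f)+4\Lambda^2\langle f,(\sigma+h_\pi)f\rangle$. Moreover, $y:=Y/\langle f,(1+\kappa)f\rangle$ lies in $[\kappa_0/2,3]$ for $f\ne0$.

The linear part of $G$ is $I-\tilde\cL$ with $\tilde\cL:=\operatorname{diag}(1+\kappa)^{-1}\cL$. We have shown that, for the weights $\mu(1+\kappa)$, each point $z$ in the numerical range of $\tilde\cL$ satisfies $|z-y|\le y/\Lambda$ for some $y\in[\kappa_0/2,3]$. Take $x_0=\kappa_0/8$ and $x_1=8$. Then $\operatorname{Re}(z-x_0)\ge y/2$ and $\operatorname{Re}(x_1-z)\ge4$, so
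\[
|\arg(z-x_0)|+|\arg(x_1-z)|\le\frac2\Lambda+\frac3{4\Lambda}<\frac\pi\Lambda .
\]
Thus $z$ lies in the lens with $\vartheta=\pi/\Lambda$. Since $\kappa_0\ge1/H$, this lens has
\[
\omega\ge(\kappa_0/64)^{1/2+1/\Lambda}\ge\sqrt{\kappa_0}/(8e).
\]

The initial residual $g^0=-\rho/(1+\kappa)$ has weighted norm at most $E$. By Lemma~\ref{lem:lens}(a), the minimum in~\eqref{eq:aa} is at most $3E\mu_{\min}^{-1/2}e^{-m\sqrt{\kappa_0}/11}\le\xi/H$. As $G$ is affine, $\bar\Delta:=\sum_iw_i\Delta^i$ satisfies $\|\bar\Delta-G(\bar\Delta)\|_\infty\le\xi/H$ and $\hat\Delta=G(\bar\Delta)$. The claim follows since $G$ is a $\gamma$-contraction.
\end{proof}

The anchor slows the outer iteration down, and it may be large wherever the current policy is far from uniform. The second proposition shows that only the budget of $\pi^\star$ matters. Any additional anchoring is offset by the divergence term in~\eqref{eq:identity}. Assume that
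\begin{equation}\label{eq:K}
K\ge\max\{1,\ E/\tau,\ D_{\pi^\star}(\sigma+h_{\pi^\star})\},
\end{equation}
and define
\[
\kappa^\star:=\kappa_0+9\Lambda^2(\sigma+h_{\pi^\star}),\qquad \Wb:=10\Lambda^2K,\qquad W:=\Wb+(I-\gamma P_{\pi^\star})^{-1}\kappa^\star .
\]
Then $\Wb\le W\le2\Wb$ and $(I-\gamma P_{\pi^\star})W\ge\kappa^\star$.

\begin{proposition}\label{pro:outer}
The vector $V+\Delta^\circ$ is a subsolution. With $M:=\max_s(V^\star-V)(s)/W(s)$,
\[
V^\star-V-\Delta^\circ\le\Big(1-\frac1{5\Wb}\Big)MW .
\]
\end{proposition}

\begin{proof}
Using $\pi$ in the maximization and $\Delta^\circ\ge0$, we get
\[
F(V+\Delta^\circ)\ge FV+\gamma P_{\bar\pi}\Delta^\circ=V+(1+\kappa)\Delta^\circ\ge V+\Delta^\circ .
\]

For the second claim, write $q(s):=\kl(\pi^\star(\cdot|s)\|\pi(\cdot|s))$, $\delta:=1/(4\Wb)$, and
\[
z:=V^\star-V-(1-\delta)MW .
\]
Then $z\le\delta MW\le M/2$, and~\eqref{eq:identity} gives
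\begin{equation}\label{eq:z}
(I-\gamma P_{\pi^\star})z\le\rho-\tau q-(1-\delta)M\kappa^\star .
\end{equation}

We transfer this inequality from $\pi^\star$ to $\pi$ by an exponential change of variable. Let $\theta:=\tau/2$ and $\psi(t):=\theta(e^{t/\theta}-1)$. This function is convex and increasing, with $\psi(0)=0$ and $\psi(t)\ge t$. For any $y\in\R^A$, the variational formula for relative entropy reads
\[
\psi\Big(\sum_a\pi^\star(a|s)y_a-\theta q(s)\Big)\le\sum_a\pi(a|s)\psi(y_a).
\]
Take $y_a=\gamma\sum_{s'}T(s,a,s')z(s')$. Jensen's inequality, with the missing mass placed at $0$, yields $\psi(\gamma P_{\pi^\star}z-\theta q)\le\gamma P_\pi\psi(z)$. Bound the left side from below by the tangent of $\psi$ at $z$, and use~\eqref{eq:z}:
\begin{equation}\label{eq:psi}
(I-\gamma P_\pi)\psi(z)\le\psi'(z)\big[\rho-\theta q-(1-\delta)M\kappa^\star\big].
\end{equation}

By~\eqref{eq:K}, $M\le E/\Wb\le\tau/(10\Lambda^2)$. Hence $\eta:=\psi'(M/2)=e^{M/\tau}\le1.01$, and $\psi(z)\le\eta M/2$ everywhere. The triangle inequality for $\sqrt h$ gives $h_\pi\le2h_{\pi^\star}+2q$, so $\kappa+x\le\kappa^\star+9\Lambda^2q$. At a state with $z>0$ we have $1\le\psi'(z)\le\eta$. At such a state, \eqref{eq:psi} and $\rho\ge0$ imply
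\begin{align*}
\cL\psi(z)&=(I-\gamma P_\pi)\psi(z)+\kappa\psi(z)+\gamma P_{\pi-\bar\pi}\psi(z)\\
&\le\eta\rho-\theta q-(1-\delta)M\kappa^\star+\frac{\eta M}2(\kappa^\star+9\Lambda^2q)\ \le\ \eta\rho .
\end{align*}
The last step uses $\eta/2\le1-\delta$ and $9\Lambda^2\eta M/2\le\theta$.

Suppose that $f:=\psi(z)/\eta-\Delta^\circ$ has a positive maximum, attained at $s$. Then $z(s)>0$, so $\cL f(s)\le0$ by the last display. But $\cL f(s)\ge(1-\gamma)f(s)>0$ at a positive maximum. This contradiction shows that $\Delta^\circ\ge\psi(z)/\eta\ge z/\eta$. Therefore
\[
V^\star-V-\Delta^\circ\le\Big(1-\frac1\eta\Big)(V^\star-V)+\frac{1-\delta}\eta MW\le\Big(1-\frac\delta\eta\Big)MW,
\]
and $\delta/\eta\ge1/(5\Wb)$.
\end{proof}

\subsection{Safeguarding}

The AA output is inexact and may destroy the subsolution property. We restore it with the update
\begin{equation}\label{eq:safe}
V^{k+1}:=\max\{V^k,\ V^k+\hat\Delta-2H\xi\}.
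\end{equation}
The next lemma is stated for an arbitrary target policy, since Section~\ref{sec:hard} uses it again.

\begin{lemma}\label{lem:safe}
Fix a policy $\pi'$, a number $\Wb\in[1,15H]$, and a vector $W$ with $\Wb\le W\le2\Wb$. Let $M(V):=\max_s(V^{\pi'}-V)_+(s)/W(s)$. Suppose that, whenever $V^k\ge V^0$ is a subsolution, there is $\Delta^\circ$ such that $\|\hat\Delta-\Delta^\circ\|_\infty\le\xi$, $V^k+\Delta^\circ$ is a subsolution, and
\[
M(V^k+\Delta^\circ)\le\Big(1-\frac1{5\Wb}\Big)M(V^k).
\]
Then every $V^k$ is a subsolution, and $V^k\ge V^{\pi'}-\varepsilon$ for $k\ge5\Wb\ln(4E/\varepsilon)$.
\end{lemma}
The proof is given in Appendix~\ref{app:safe}.

\subsection{Algorithm and Its Convergence Rate}

\begin{algorithm}[t]
\caption{Anchored AA for soft QMDP}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: subsolution $V^0$; $E$, $\varepsilon$, $K$, $\sigma$, $\mu_{\min}$;
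\State Set $\kappa_0:=\Lambda^2K/H$ and $m$ as in Proposition~\ref{pro:inner};
\For{$k=0,1,\dots,\lceil50\Lambda^2K\ln(4E/\varepsilon)\rceil-1$}
\State Back up $V^k$ and form the map $G$ in~\eqref{eq:anchor};
\State Set $\Delta^0:=0$ and $\Delta^{i+1}:=G(\Delta^i)$ for $i=0,\dots,m$;
\State Compute the AA candidate $\hat\Delta$ from~\eqref{eq:aa};
\State Compute $V^{k+1}$ from~\eqref{eq:safe};
\EndFor
\State \textbf{return} the last iterate $V$ and its $\alpha$-vectors $\alpha_V$;
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} assembles these steps. Each evaluation of $G$ takes one backup.

\begin{theorem}\label{thm:main}
Let $\tau>0$, and let $K$ satisfy~\eqref{eq:K}. Then a vector $V$ with $\|V-V^\star\|_\infty\le\varepsilon$ is obtained with
\[
\mathcal O\big(\sqrt{HK}\,L^3\big)
\]
backups. It is computed by Algorithm~\ref{alg} if $\Lambda^2K\le H$, and by plain iteration of $F$ otherwise.
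\end{theorem}

\begin{proof}
If $\Lambda^2K>H$, plain iteration takes $\mathcal O(HL)$ backups, and $H\le\Lambda\sqrt{HK}$. Otherwise, Propositions~\ref{pro:inner} and~\ref{pro:outer} verify the hypotheses of Lemma~\ref{lem:safe} with $\pi'=\pi^\star$ and $\Wb=10\Lambda^2K\le10H$. The output thus lies between $V^\star-\varepsilon$ and $V^\star$. There are $\mathcal O(\Lambda^2KL)$ outer iterations, each with $\mathcal O(m)=\mathcal O(\sqrt{H/K}\,L/\Lambda)$ backups. In both cases the bound follows from $\Lambda\le L$.
\end{proof}

\begin{cor}\label{cor:law}
Let $\tau>0$ and $0\le R\le1$. Starting from $V^0=0$, with $E=H$, soft QMDP is solved to accuracy $\varepsilon$ with
\[
\mathcal O\Big(\min\big\{H,\ \sqrt H+H\sqrt{\sigma_{\max}}+H/\sqrt\tau\big\}L^3\Big)
\]
backups. If no policy collects an expected discounted reward above $V_{\max}$ from any state, then $H/\sqrt\tau$ may be replaced by $\sqrt{HV_{\max}/\tau}$.
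\end{cor}

\begin{proof}
The value $V^\star$ equals the expected reward of $\pi^\star$ minus $\tau$ times its accumulated divergence from $u$. Since $V^\star\ge0$, both $\|V^\star\|_\infty$ and $\tau D_{\pi^\star}(h_{\pi^\star})$ are at most $V_{\max}$, which we may take to be at most $H$. Apply Theorem~\ref{thm:main} with $E=V_{\max}$ and $K=1+V_{\max}/\tau+H\sigma_{\max}$, or use plain iteration if it is cheaper. If $\varepsilon>V_{\max}$, the vector $0$ already suffices.
\end{proof}

The budget need not be known. One can double $K$, aim at accuracy $\varepsilon/H$, and stop when $\|FV-V\|_\infty\le\varepsilon/H$, which certifies accuracy $\varepsilon$.

\section{Acceleration at Every Temperature}\label{sec:hard}

The bound $H/\sqrt\tau$ is useful only for $\tau>1$, where the soft and the original solutions may differ substantially. We now show that the budget alone suffices for acceleration, with no smoothness. The result requires nothing of the optimal policy.

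Let $\hat P$ be any substochastic matrix that is reversible with respect to a positive probability vector $\mu$. In this section, $\cE$, $\Gamma$, and $L$ refer to $\hat P$ and this $\mu$. Let $\Phi:=\mathcal P(A)$. If $\tau=0$, we may instead let $\Phi$ be the set of pure actions, which gives the same operator $F$. For $\phi\in\Phi$, put
\[
d_\phi(s):=h\big(P_\phi(s,\cdot),\hat P(s,\cdot)\big),
\]
where both rows are viewed as distributions on $S_\partial$. For a policy, $d_\pi(s):=d_{\pi(\cdot|s)}(s)$.

A \emph{sweep} updates each state once from its successors under $T$ and $\hat P$, with a maximization over $\Phi$. For pure actions, a sweep costs a constant multiple of a backup and a product with $\hat P$. For $\Phi=\mathcal P(A)$, we count sweeps only and do not bound the cost of the maximization.

\begin{theorem}\label{thm:hard}
Let $\tau\ge0$ and $K\in[1,H]$. With $\mathcal O(\sqrt{HK}\,L^3)$ sweeps, one can compute a subsolution $V$ such that
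\[
V\ge V^\pi-\varepsilon\quad\text{for every policy }\pi:S\to\Phi\text{ with }D_\pi(d_\pi)\le K .
\]
The value of the greedy policy of $V$ obeys the same bound. In particular, if some optimal policy has budget at most $K$, then $\|V-V^\star\|_\infty\le\varepsilon$.
\end{theorem}

\begin{proof}
We let the anchor depend on the action and keep the maximization inside the anchored problem. Set
\[
\kappa_0:=K/H,\qquad \kappa_\phi:=\kappa_0+12d_\phi,\qquad \bar P_\phi:=\min\{P_\phi,2\hat P\}\ \text{ on }S\times S_\partial .
\]
Let $x_\phi(s)$ be the mass removed from row $s$, so $x_\phi\le2d_\phi$ by Lemma~\ref{lem:trunc}. The matrix $\tilde P_\phi:=\bar P_\phi+\operatorname{diag}(x_\phi)$ is substochastic on $S$. For a subsolution $V\ge V^0$, let $\rho_\phi:=r_\phi+\gamma P_\phi V-V$, and let $\Delta^\circ$ solve
\begin{equation}\label{eq:hard}
\Delta^\circ=\max_{\phi\in\Phi}\frac{\rho_\phi+\gamma\tilde P_\phi\Delta^\circ}{1+\kappa_\phi},
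\quad\text{equivalently}\quad
\max_{\phi\in\Phi}\big[\rho_\phi+\gamma\tilde P_\phi\Delta^\circ-(1+\kappa_\phi)\Delta^\circ\big]=0 .
\end{equation}
The first form is the fixed-point equation of a monotone $\gamma$-contraction that maps $0$ to a nonnegative vector. Hence $\Delta^\circ$ is unique and nonnegative. Since $\gamma P_\phi\Delta^\circ\ge\gamma\tilde P_\phi\Delta^\circ-\kappa_\phi\Delta^\circ$, the second form shows that $V+\Delta^\circ$ is a subsolution. In particular, $\Delta^\circ\le E$.

\emph{Outer iterations.} Fix $\pi$ with $D_\pi(d_\pi)\le K$, and put
\[
\kappa^\star:=\kappa_\pi+x_\pi\le\kappa_0+14d_\pi,\qquad \Wb:=15K,\qquad W:=\Wb+(I-\gamma P_\pi)^{-1}\kappa^\star\le2\Wb .
\]
Let $M:=\max_s(V^\pi-V)_+(s)/W(s)$, $\delta:=1/(4\Wb)$, and $z:=V^\pi-V-(1-\delta)MW\le M/2$. The matrix $\cL:=I+\operatorname{diag}(\kappa_\pi)-\gamma\tilde P_\pi$ satisfies $\cL\Delta^\circ\ge\rho_\pi$ by~\eqref{eq:hard}. Also $(I-\gamma P_\pi)(V^\pi-V)=\rho_\pi$. Thus, wherever $z>0$,
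\begin{align*}
\cL z&=(I-\gamma P_\pi)z+(\kappa_\pi-\gamma x_\pi)z+\gamma(P_\pi-\bar P_\pi)z\\
&\le\rho_\pi-(1-\delta)M\kappa^\star+\kappa^\star M/2\le\rho_\pi .
\end{align*}
As in Proposition~\ref{pro:outer}, $z-\Delta^\circ$ cannot have a positive maximum. Hence $V^\pi-V-\Delta^\circ\le(1-\delta)MW$. By Lemma~\ref{lem:safe}, $\mathcal O(KL)$ updates~\eqref{eq:safe} suffice, provided that each $\Delta^\circ$ is computed to accuracy $\xi$. The iterates do not depend on $\pi$. It remains to reach this accuracy with $\mathcal O(\kappa_0^{-1/2}L^2)$ sweeps.

\emph{Reduction to symmetric problems.} The matrix $Q:=(1+\kappa_0)I-\gamma\hat P$ is self-adjoint for $\mu$, with spectrum in $[\kappa_0,3]$. Let $\|f\|_Q^2:=\langle f,Qf\rangle\ge\cE(f)$. Define
\[
N_\phi f(s):=\gamma(\tilde P_\phi-\hat P)f(s)=\gamma\sum_{s'\in S_\partial}(\bar P_\phi-\hat P)(s,s')(f(s')-f(s)).
\]
By Lemma~\ref{lem:trunc}, $|N_\phi f|^2\le6d_\phi\Gamma f$. Given $f\in\R^S$, let $f^+$ solve
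\begin{equation}\label{eq:sym}
Qf^+=\max_{\phi\in\Phi}\big[\rho_\phi+N_\phi f-12d_\phi f^+\big].
\end{equation}
We show below that the solution exists and is unique. By~\eqref{eq:hard}, the pair $f=f^+=\Delta^\circ$ satisfies~\eqref{eq:sym}. Put $y:=f-\Delta^\circ$ and $y^+:=f^+-\Delta^\circ$. A difference of two maxima lies between the least and the greatest of the termwise differences. Hence, at each state,
\[
y^+\,Qy^+\le\max_\phi\Big[|y^+|\sqrt{6d_\phi\Gamma y}-12d_\phi(y^+)^2\Big]\le\frac{\Gamma y}8 .
\]
Summing against $\mu$ and using Lemma~\ref{lem:energy} gives $\|y^+\|_Q\le\frac12\|y\|_Q$.

\emph{Solving the symmetric problems.} Equation~\eqref{eq:sym} is the optimality condition for
\[
\Psi(v):=\tfrac12\langle v,Qv\rangle+\sum_s\mu(s)\Psi_s(v(s)),\qquad
\Psi_s'(t):=\min_\phi\big[12d_\phi t-\rho_\phi-N_\phi f\big](s).
\]
Each $\Psi_s'$ is nondecreasing and $24$-Lipschitz. So $\Psi$ is $\kappa_0$-strongly convex and $27$-smooth in the norm $\|\cdot\|_\mu$ of $\langle\cdot,\cdot\rangle$, and $f^+$ is its unique minimizer. The proximal gradient map with step $1/3$ is one sweep:
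\[
J(v):=\max_{\phi\in\Phi}\frac{3v-Qv+\rho_\phi+N_\phi f}{3+12d_\phi}.
\]
Apply Nesterov's method, which is an Anderson update with memory one and fixed weights:
\[
f^0=v^0=f,\quad f^{i+1}=J(v^i),\quad v^{i+1}=(1+\beta)f^{i+1}-\beta f^i,\quad \beta:=\frac{\sqrt{3/\kappa_0}-1}{\sqrt{3/\kappa_0}+1}.
\]
The quadratic part of $\Psi$ is $3$-smooth and $\kappa_0$-strongly convex, and the remainder is convex. Under these conditions, \cite[Theorem~10.42]{Beck} states that
\[
\Psi(f^i)-\Psi(f^+)\le\big(1-\sqrt{\kappa_0/3}\big)^i\Big(\Psi(f)-\Psi(f^+)+\frac{\kappa_0}2\|f-f^+\|_\mu^2\Big).
\]
Consequently,
\[
\|f^i-f^+\|_Q^2\le84\kappa_0^{-2}\big(1-\sqrt{\kappa_0/3}\big)^i\|f-f^+\|_Q^2 .
\]
After $i=\mathcal O(\kappa_0^{-1/2}L)$ sweeps, $\|f^i-f^+\|_Q\le\frac16\|f-f^+\|_Q\le\frac14\|y\|_Q$. Therefore $\|f^i-\Delta^\circ\|_Q\le\frac34\|f-\Delta^\circ\|_Q$.

Start from $f=0$ and repeat this with $f$ replaced by $f^i$. We have $\|\Delta^\circ\|_Q\le\sqrt3E$ and $\|\cdot\|_\infty\le(\kappa_0\mu_{\min})^{-1/2}\|\cdot\|_Q$. Hence $\mathcal O(L)$ repetitions give accuracy $\xi$.
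\end{proof}

Two unregularized examples illustrate the theorem. First, suppose that a default action has reversible dynamics $\hat P$, while all other actions are arbitrary interventions. If an optimal policy intervenes at most $n\ge1$ times in discounted expectation from every state, then $\widetilde{\mathcal O}(\sqrt{Hn})$ sweeps suffice. Optimal stopping, which is classically a convex quadratic program, is the case $n=1$. Second, take a nearest-neighbor scheme of mesh $\ell$, in a fixed dimension, for Brownian motion with a bounded controlled drift. Then $H\asymp\ell^{-2}$ and $d_\phi=\mathcal O(\ell^2)$, so $\widetilde{\mathcal O}(\ell^{-1})$ sweeps suffice.

\section{Lower Bounds}\label{sec:lower}

\subsection{Local Methods}

A \emph{local method} stores arbitrary data at each state $s$, initially $R(s,\cdot)$ and $\sigma(s)$. In one round, every state replaces its data by a common function of its own data and of the multiset
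\[
\big\{(\text{data at }s',\ T(s,\cdot,s'),\ \hat P(s,s')) : s'\text{ is a successor of }s\text{ under }T\text{ or }\hat P\big\}.
\]
The output $V(s)$ is a common function of the final data at $s$. All these functions may depend on the entire model. Global scalars, such as AA weights and safeguarding decisions, are therefore free. Started from a constant vector, value iteration, its momentum and anchored variants, the algorithm of~\cite{PSY}, and both algorithms above are local, with one round per backup or sweep.

\begin{theorem}\label{thm:lower}
Let $H\ge2$. In each case below, there is a model with $\lceil20H\rceil$ states, two actions, rewards in $\{0,1\}$, and uniform $\mu$, on which every local method needs the stated number of rounds to achieve $\|V-V^\star\|_\infty<H/2048$.
\begin{enumerate}
\item[(a)] For any $\tau>0$, with $\sigma=0$: $\Omega(\min\{H,\sqrt H+H/\sqrt\tau\})$ rounds.
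\item[(b)] For any $\tau\ge0$ and $v\in[0,1]$, with $\sigma_{\max}\le2v^2$: $\Omega(\sqrt H+vH)$ rounds.
\item[(c)] For $\tau=0$ and any $K\in[1,H]$, with $\hat P=P$ and $D_\pi(d_\pi)\le K$ for all $\pi$: $\Omega(\sqrt{HK})$ rounds.
\end{enumerate}
\end{theorem}

\begin{proof}
The states form a cycle, and $\hat P$ is the simple random walk on it. Action $a$ moves from $s$ to $s\pm1$ with probability $(1\pm v_a)/2$. We use the fact that the distribution $(\frac{1+v}2,\frac{1-v}2)$ has relative entropy at most $v^2$ from the uniform one.

In (a), the two drifts $v_a$ are $\pm1$, and we put $v:=\min\{1,1/(32\sqrt\tau)\}$. In (b), both drifts equal $v$, so $\sigma=2\gamma v^2$. In (c), they are $\pm v$ with $v:=\sqrt{K/H}$, so $d_\phi\le v^2$. In each case, some policy has drift $v$ at every state and pays a regularization cost of at most $1/1024$ per step.

Let $j:=\lceil\max\{\sqrt H/2,\ vH/8\}\rceil$. The reward is $1$ at the states in $[j,2H]$ and $0$ elsewhere. Let $X_t$ be the walk on $\mathbb Z$ with drift $v$ and $X_0=0$. We claim that $\Pr(X_t\ge j)\ge3/32$ for $t\ge H$. If $v\sqrt H\ge4$, Chebyshev's inequality gives $\Pr(X_t\ge vt/2)\ge3/4$. Otherwise $j=\lceil\sqrt H/2\rceil$. In that case $X_t$ dominates a simple random walk, which is at least $\sqrt t/2$ with probability at least $3/32$ by the Paley--Zygmund inequality.

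There are at least $H/2$ integers $t\in[H,2H]$. Each satisfies $\gamma^t\ge1/16$ and $X_t\le2H$. Hence
\[
V^\star(0)\ge\frac{3H}{1024}-\frac H{1024}=\frac H{512}.
\]
The state $\lceil10H\rceil$ is at distance at least $8H$ from all rewards, so its value is at most $e^{-8}H<H/1024$. The dynamics are translation invariant. By induction, after $k$ rounds all states farther than $k$ from the rewards hold the same data. For $k<j$, the states $0$ and $\lceil10H\rceil$ thus receive the same output, and one of the two errors is at least $H/2048$.
\end{proof}

Parts (a) and (b) match Corollary~\ref{cor:law}, and part (c) matches Theorem~\ref{thm:hard}. Part (b) with $v=1$ also shows that, in a general model, no temperature yields any acceleration.

\subsection{The Need for the Anchor}

The Jacobian of $F$ at $V^\star$ is $\gamma P_{\pi^\star}$. On the linearized equation, $m$ steps of AA, or of any extrapolation with scalar weights, multiply the residual by $p(I-\gamma P_{\pi^\star})$ for some $p\in\Pi_m$. Such polynomials cannot deliver Theorem~\ref{thm:main}.

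\begin{proposition}\label{pro:plain}
For every $\tau>0$ and all sufficiently large $H$, there is a model with $H^{\mathcal O(1)}$ states and symmetric $P$ that has the following properties. The vector $V^0=0$ is a subsolution, and~\eqref{eq:K} holds with $K=4\ln^2H$ and $E=\tau K$. Yet some real $g\ne0$ satisfies
\[
\|p(I-\gamma P_{\pi^\star})g\|_2\ge\tfrac12\|g\|_2\quad\text{for all }p\in\Pi_m,\qquad m:=\lfloor H/(500\ln^2H)\rfloor .
\]
\end{proposition}

\begin{proof}
Put $\ell:=\ln H$, and let $\Omega$ be the lens with $x_0=2/H$, $x_1=1/(8\ell^2)$, and $\vartheta=\pi/2-1/\ell$. Then $\omega\le(16\ell^2/H)^{1-1/\ell}\le44\ell^2/H$. By Lemma~\ref{lem:lens}(b), $\max_\Omega|p|\ge3/4$ for all $p\in\Pi_m$.

We realize points $z=x+iy\in\Omega$ as eigenvalues. Note that $|y|\le\ell x$. Define $\beta:=1-x/2\le\gamma$, and let $\theta\in(0,\pi/2)$ satisfy $\beta\cos\theta=1-x$. Then $\beta^2\sin^2\theta\ge x/2$, so $v:=|y|/(\beta\sin\theta)$ satisfies $v^2\le2\ell^2x\le1/4$. Suppose that $n\theta\in2\pi\mathbb Z$, and take a cycle of length $n$. Its two actions earn $\pm\tau\operatorname{artanh}v$, move by $\pm1$ with probability $\beta/\gamma$, and terminate otherwise.

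On this cycle, $P$ is symmetric and the rewards at each state sum to zero. The optimal policy is $(\frac{1+v}2,\frac{1-v}2)$, and $V^\star=-\tau\ln(1-v^2)/x$. Hence both $V^\star/\tau$ and $D_{\pi^\star}(h_{\pi^\star})$ are at most $2v^2/x\le4\ell^2$. The circulant matrix $I-\gamma P_{\pi^\star}$ has the eigenvalues $1-\beta(\cos\theta\pm iv\sin\theta)$, which are $z$ and $\bar z$.

Each point of $\Omega$ lies on a segment in $\Omega$ of length at least $\operatorname{diam}(\Omega)/2$. Markov's inequality on that segment gives $|p'|\le4m^2\max_\Omega|p|/\operatorname{diam}(\Omega)$ on $\Omega$. A net of $\Omega$ with spacing $\operatorname{diam}(\Omega)/(12m^2)$ therefore contains a point where $|p|\ge\frac23\cdot\frac34=\frac12$. Since $x=2(1-\cos\theta)/(2-\cos\theta)$ is $2$-Lipschitz in $\theta$, such a net is realized by $H^{\mathcal O(1)}$ cycles of length $H^{\mathcal O(1)}$. Our model is their disjoint union.

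Finally, the minimax theorem gives a probability measure on the spectrum under which $|p|^2$ has mean at least $1/4$ for every $p\in\Pi_m$. As $p$ is real, the measure may be taken invariant under conjugation. The matrix is real and normal, so this measure is the spectral measure of a real unit vector $g$.
\end{proof}

\section{Conclusions}

We determined, up to logarithmic factors, the worst-case number of backups that local methods need for soft QMDP, as a function of the horizon, the temperature, and the irreversibility of the uniform policy. The regularizer limits how much irreversibility an optimal policy can afford, and a state-dependent anchor turns this limit into the optimal rate. The same principle applies without regularization.

Our guarantees concern the anchored algorithms. We prove no rate for the original algorithm of~\cite{PSY}, and we do not address how well QMDP policies perform on the underlying POMDP. Natural next steps are $(i)$ to reduce the logarithmic factors and test the method in finite precision, and $(ii)$ to find the best reversible reference chain during the run.

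\appendix
\section{Proofs of the Lemmas}

\subsection{Proof of Lemma~\ref{lem:lens}}\label{app:lens}
\begin{proof}
The function $\zeta(z):=((z-x_0)/(z-x_1))^{\pi/(2\pi-2\vartheta)}$ maps the exterior of $\Omega$ conformally onto the right half-plane, with $\zeta(\infty)=1$ and $\zeta(0)=\omega$. Thus $\varphi:=(1+\zeta)/(1-\zeta)$ maps it onto the exterior of the unit disc and fixes $\infty$. Put $t:=|\varphi(0)|=(1+\omega)/(1-\omega)$. Then $t\ge e^{2\omega}$, and $t\le e^{3\omega}$ if $\omega\le1/2$.

Let $F_m$ be the polynomial part of $\varphi^m$ at infinity, that is, the $m$th Faber polynomial. For a compact convex $\Omega$, one has $|F_m-\varphi^m|\le1$ outside $\Omega$~\cite{KP}. One also has $\|F_m(\cL)\|\le2$ whenever the numerical range of $\cL$ lies in $\Omega$~\cite{Beckermann}. If $t^m\ge3$, then $p=F_m/F_m(0)$ satisfies $\|p(\cL)\|\le2/(t^m-1)\le3t^{-m}$. Otherwise $p=1$ satisfies the same final bound. Since $\cL$ is real, taking real parts of the coefficients does not increase the norm. This proves (a).

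For (b), the maximum principle for $p/\varphi^m$ on the exterior of $\Omega$ gives $1=|p(0)|\le t^m\max_\Omega|p|$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:energy} and~\ref{lem:trunc}}\label{app:elem}
\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Expanding the square and using $\gamma\mu P\le\mu$,
\[
\sum_s\mu(s)\Gamma f(s)=\gamma\langle f,f\rangle-2\operatorname{Re}\langle f,\gamma Pf\rangle+\sum_{s'}(\gamma\mu P)(s')|f(s')|^2\le2\cE(f).
\]
Since $|Pf|^2\le P|f|^2$, the matrix $\gamma P$ has norm at most one for $\langle\cdot,\cdot\rangle$. Hence $\cE(f)\le2\langle f,f\rangle$. By antisymmetry,
\[
\operatorname{Im}\langle f,\gamma Pf\rangle=\frac12\sum_{s,s'\in S}(c(s,s')-c(s',s))\operatorname{Im}\big[\overline{f(s)}(f(s')-f(s))\big].
\]
By the Cauchy--Schwarz inequality, the square of this sum is at most
\[
\frac14\langle f,\sigma f\rangle\sum_{s,s'\in S}(c(s,s')+c(s',s))|f(s')-f(s)|^2\le\langle f,\sigma f\rangle\,\cE(f).\qedhere
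\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
Both bounds hold term by term. The case $q_i=0$ is immediate. Otherwise let $t:=\sqrt{p_i/q_i}$. The first bound follows from $2(t-1)^2-(t^2-2)=(t-2)^2\ge0$. The second follows from $|\min\{t^2,2\}-1|\le(1+\sqrt2)|t-1|$ and $(1+\sqrt2)^2<6$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:safe}}\label{app:safe}
\begin{proof}
Suppose that $V^k\ge V^0$ is a subsolution. The vector $U:=V^k+\hat\Delta$ is within $\xi$ of a subsolution, so $FU\ge U-2\xi$. Therefore
\[
F(U-2H\xi)\ge FU-2\gamma H\xi\ge U-2H\xi .
\]
Thus $V^{k+1}\ge V^k$ is a maximum of two subsolutions, and the first claim follows by induction.

Moreover, $V^{k+1}\ge V^k+\Delta^\circ-3H\xi$, so
\[
M(V^{k+1})\le\Big(1-\frac1{5\Wb}\Big)M(V^k)+\frac{3H\xi}{\Wb}.
\]
As $V^{\pi'}\le V^\star$, we have $M(V^0)\le E/\Wb$. Hence
\[
V^{\pi'}-V^k\le2\Wb M(V^k)\le2Ee^{-k/(5\Wb)}+30H\Wb\xi .
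\]
For the stated $k$, each term is at most $\varepsilon/2$.
\end{proof}

\end{document}
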